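# Nonparametric regression with an endogenous covariate and no instrument under a radially symmetric copula

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Y=m(X)+\sigma(X)\varepsilon$, where $m$ and $\sigma$ are unknown continuous functions and $X$ is continuous with connected support. The error has median zero, but its conditional median given $X$ is unrestricted, and no instrument is available. We assume that the copula of $(\varepsilon,X)$ is radially symmetric, as all elliptical, Frank and Plackett copulas are, and leave it otherwise unknown. When the conditional distribution of the error is continuous and supported on the whole line, we prove that $m$ is identified if and only if $\varepsilon$ is not symmetrically distributed.

For a scalar covariate we construct a rank estimator of $m$. Under smoothness conditions and a slightly stronger form of asymmetry, it is asymptotically normal away from the median of $X$, at the rate $n^{2/5}$ of ordinary nonparametric regression. If $\sigma$ is constant and the smoothness extends to the boundary, the error distribution and the whole copula are estimated at rate $n^{1/2}$. We also show that, in smooth models with a scalar covariate, exchangeability can replace radial symmetry for a generic copula, but not for every copula.

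**Keywords:** Copulas; Endogeneity; Identification; Location-scale model; Nonparametric regression; Rank statistics; Weak convergence.

**MSC2020 Classification:** Primary: 62G08, Secondary: 62H05, 62G20, 62P20

## 1 Introduction

We study the model

$$Y=m(X)+\sigma(X)\varepsilon,\qquad(\varepsilon,X)\sim\mathcal C(F_\varepsilon(\cdot),F_X(\cdot)),\qquad\operatorname{med}(\varepsilon)=0,\tag{1.1}$$

in which $m$, $\sigma$, the marginals and the copula $\mathcal C$ are all unknown. Here $m(x)$ is the median response that would be seen if the covariate were set to $x$ throughout the population. Our question is whether a qualitative property of the copula is enough to recover $m$ from the distribution of $(X,Y)$.

Braekers and Van Keilegom (2009) proposed this model with $\sigma\equiv1$ and a parametric copula. To pin down $m$ they imposed $\operatorname{med}(\varepsilon|X)=0$, which has two costs. First, the standard copula families violate it and must be transformed before use. The authors name the choice of family and transformation as a crucial open issue. Second, it excludes the dependence that matters most for interpreting a regression, in which an omitted variable moves $X$ and the location of $\varepsilon$ together. Their application to food expenditure is a standard example of such endogeneity (Blundell, Chen and Kristensen, 2007).

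Without the median restriction, the usual route to a nonparametric $m$ needs an instrument, and leads in general to an ill-posed problem (Newey and Powell, 2003; Hall and Horowitz, 2005). Park and Gupta (2012) showed that a Gaussian copula can replace the instrument when $m$ is linear, the error is normal and the covariate is not. Their method is widely used; see Qian, Koschmann and Xie (2024). Breitung, Mayer and Wied (2024) weakened its assumptions and supplied asymptotic theory, and Hu, Qian and Xie (2025) allowed more general dependence among the covariates. Dong, Gao, Linton and Peng (2026) place $E(\varepsilon|X)$ in a subspace that excludes the regression function. These methods separate $m$ from the conditional location of the error by functional form, which is not possible when $m$ is arbitrary. Identification through heteroscedasticity or higher moments (Klein and Vella, 2010; Lewbel, 2012; Lewbel, Schennach and Zhang, 2024) likewise concerns finitely many coefficients.

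We show that no parametric form is needed for any component of (1.1). Our assumption is that $\mathcal C$ is *radially symmetric*, that is, $(U,V)\sim\mathcal C$ satisfies

$$(U,V)\overset{d}{=}(1-U,1-V).\tag{1.2}$$

This restricts neither the sign nor the strength of the dependence. It holds for the independence, Gaussian, Student, Frank and Plackett copulas and for all their mixtures; see Nelsen (2006). Under the continuity and support conditions of Section 2, our main theorem states that **$m$ is identified if and only if the error distribution is asymmetric**. The covariate may be a vector and $\sigma$ may be any positive continuous function. We know of no earlier result that identifies an unrestricted $m$ from a copula assumption of this kind.

The reason is geometric. Let $x^*$ be the point whose rank is opposite to that of $x$. Plot the $p$-th quantile of $Y$ given $X=x$ against the $(1-p)$-th quantile given $X=x^*$. Under (1.2), this is a stretched and shifted copy of one fixed curve, which is symmetric about the diagonal, and its centre is $(m(x),m(x^*))$. For a symmetric error the curve is a straight line, on which no centre can be seen. Otherwise the centre can be located.

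This leads to a two-sample rank estimator and to a well-posed estimation problem. For a scalar covariate, under the conditions of Section 4, $m(x)$ is estimated at the rate available for an exogenous covariate. When $\sigma$ is constant and those conditions hold up to the boundary, the copula is estimated at rate $n^{1/2}$ without choosing a family or a transformation.

Several ingredients have precedents. Chen and Zhou (2010) use joint symmetry of the unobservables to avoid exclusion restrictions in selection models. In our problem, that is the case in which identification fails. The curve above is a form of the symmetry function of Doksum (1975). Composing maps between conditional quantiles is the method of Torgovitsky (2015) and D'Haultfœuille and Février (2015) for discrete instruments. Estimation by inverting a rank test goes back to Hodges and Lehmann (1963).

Section 2 contains the identification results. Sections 3 and 4 give the estimators and their limit distributions, and Section 5 gives examples. All proofs are in the Appendix.

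## 2 Identification

In this section $X$ has $d\ge1$ components. The distribution function $F_j$ of each component maps an open interval homeomorphically onto $(0,1)$. Let $\mathcal X$ be the part of the support of $X$ that lies in the product of these intervals. We assume that $\mathcal X$ is connected. The mirror image $x^*$ of $x$ is defined by $F_j(x_j^*)=1-F_j(x_j)$ for all $j$.

A *structure* is a quadruple $\mathcal S=(m,\sigma,F_\varepsilon,\mathcal C)$ in which $m$ and $\sigma>0$ are continuous on $\mathcal X$, and $F_\varepsilon$ is continuous and strictly increasing on $\mathbb R$, with median 0 and interquartile range 1. Two structures are *equivalent* if they give the same distribution of $(X,Y)$. A structure is *radial* if (1.2) holds and $F_\varepsilon(e|x)=P(\varepsilon\le e|X=x)$ has a version that is continuous in $(e,x)$ and strictly increasing in $e\in\mathbb R$.

Define

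$$R(e)=F_\varepsilon^{-1}(1-F_\varepsilon(e)),\qquad S(e)=e+R(e),\qquad L_x(e)=m(x)+\sigma(x)e.$$

The map $R$ is a decreasing involution whose only fixed point is 0. The error is symmetric if and only if $S\equiv0$. We write composition of maps as juxtaposition.

In a radial structure $(\varepsilon,X)$ is distributed as $(R(\varepsilon),X^*)$. Hence $\mathcal X$ is invariant under $x\mapsto x^*$, and

$$F_\varepsilon(e|x)+F_\varepsilon(R(e)|x^*)=1\tag{2.1}$$

for almost all $x$, and by continuity for all $x\in\mathcal X$. In terms of $F(y|x)=P(Y\le y|X=x)$, this reads

$$T_x:=F^{-1}\big(1-F(\cdot|x)\,\big|\,x^*\big)=L_{x^*}RL_x^{-1}.\tag{2.2}$$

The map $T_x$ is determined by the distribution of the data.

**Theorem 2.1** *Let $\mathcal S$ be a radial structure.*

*(i) If $\varepsilon$ is not symmetric, every radial structure equivalent to $\mathcal S$ has the same function $m$. If moreover $F_\varepsilon$ has a finite positive derivative at 0, then $\mathcal S$ is the only such structure.*

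*(ii) If $\varepsilon$ is symmetric, the regression functions of the radial structures equivalent to $\mathcal S$ are exactly the functions $m+\sigma a$, where $a$ is continuous and $a(x^*)=-a(x)$. In particular, any value of $m(x)$ is compatible with the data when $x\ne x^*$.*

*(iii) Let $d=1$ and let $\mathcal C$ be Gaussian. Then no other radial structure with a Gaussian copula is equivalent to $\mathcal S$ if and only if $\varepsilon$ is not normal.*

Thus, within the Gaussian family, the only error distribution that prevents nonparametric identification is the one assumed by Park and Gupta (2012).

The other symmetry shared by the common bivariate families is exchangeability, $\mathcal C(u,v)=\mathcal C(v,u)$. Let $d=1$, and let $\mathcal E$ be the set of positive, infinitely differentiable copula densities $c$ on $(0,1)^2$ with $c(u,v)=c(v,u)$. We give $\mathcal E$ the topology of locally uniform convergence of $\log c$ and all its derivatives. Call a structure *smooth exchangeable* if its copula density is in $\mathcal E$, the functions $mF_X^{-1}$, $\sigma F_X^{-1}$ and $F_\varepsilon$ are infinitely differentiable, and $F_\varepsilon'>0$.

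**Theorem 2.2** *The space $\mathcal E$ is completely metrizable, and it has a dense $G_\delta$ subset $\mathcal E_0$ with the following property. A smooth exchangeable structure with copula density in $\mathcal E_0$ is equivalent to no other smooth exchangeable structure, whatever its $m$, $\sigma$ and $F_\varepsilon$.*

This theorem allows symmetric errors, but it says nothing about any particular copula. Example 5.3 shows that exceptions exist.

**Remark 2.1.** By (2.2), radial symmetry forces all the curves $T_x$ to be affine images of a single curve, so the data can refute it. They cannot confirm it, as Example 5.3 also shows. The assumption and the restriction $\operatorname{med}(\varepsilon|X)=0$ both hold under independence, and neither implies the other.

**Remark 2.2.** Connectedness of $\mathcal X$ is used only when $S$ is periodic. For instance, let $X=I(V>1/2)$ be a binary treatment, where $V$ is an unobserved uniform variable and $(F_\varepsilon(\varepsilon),V)$ has a positive density satisfying (1.2). Then (2.1) holds with $0^*=1$. If $S$ has no nonzero period, the proof of (i) shows that $m(0)$ and $m(1)$ are identified.

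## 3 The proposed estimators

From now on $d=1$, and $(X_i,Y_i)$, $i=1,\dots,n$, are i.i.d. observations from a radial structure. We identify $\gamma=(\delta,\lambda)^\top$, $\lambda>0$, with the map $y\mapsto\delta+\lambda y$. Put

$$\gamma_x=(\delta_x,\lambda_x)^\top=L_{x^*}L_x^{-1},\qquad\rho_x=L_xRL_x^{-1},$$

$$A_x=F(\cdot|x),\qquad A_x^*=F(\gamma_x(\cdot)|x^*),\qquad H_x=(A_x+A_x^*)/2.$$

Equation (2.1) gives

$$A_x^*\rho_x=1-A_x,\qquad A_x\rho_x=1-A_x^*,\qquad H_x\rho_x=1-H_x.\tag{3.1}$$

Since $\rho_x$ fixes $m(x)$, the median of the pooled distribution $H_x$ is $m(x)$. It therefore suffices to find $\gamma_x$.

By (3.1), the pooled ranks of a sample from $A_x$ mirror those of a sample from $A_x^*$. A rank test whose scores are symmetric about $1/2$, that is, a test for scale, then sees no difference between the samples. We estimate $\gamma_x$ by inverting a complete system of such tests. Let

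$$J(t)=\big(2^{-j}\cos(2\pi jt)\big)_{j\ge1}\in\ell^2,\qquad\Psi_x(\gamma)=\int J\Big(\frac{F(y|x)+F(\gamma(y)|x^*)}2\Big)\,dF(y|x).$$

Let $X_{(1)}<\dots<X_{(n)}$ be the ordered covariates and $Y_{[1]},\dots,Y_{[n]}$ the corresponding responses. Choose an integer $k=k_n$, and put $h=k/n$ and $r=(k^{-1}\log n)^{1/2}$. For a *window* $\mathcal I=\{l+1,\dots,l+k\}$, $0\le l\le n-k$, let $\hat A$ and $\hat B$ be the empirical distribution functions of $(Y_{[i]})_{i\in\mathcal I}$ and $(Y_{[n+1-i]})_{i\in\mathcal I}$. Set

$$\hat H_\gamma=(\hat A+\hat B\gamma)/2,\qquad\hat\Psi(\gamma)=\int J(\hat H_\gamma)\,d\hat A.$$

Let $\tilde\gamma$ minimize $\|\hat\Psi\|$ over a fixed compact rectangle $\Gamma\subset\mathbb R\times(0,\infty)$. The minimum is attained because $\hat\Psi$ takes finitely many values. Let $\hat D:\mathbb R^2\to\ell^2$ have columns $\{\hat\Psi(\tilde\gamma+r\mathbf e_i)-\hat\Psi(\tilde\gamma)\}/r$, where $\mathbf e_1,\mathbf e_2$ are the unit vectors. Writing $D^+=(D^\top D)^{-1}D^\top$, we take one Gauss–Newton step and then the pooled median:

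$$\hat\gamma=\tilde\gamma-\hat D^+\hat\Psi(\tilde\gamma),\qquad\hat m_{\mathcal I}=\hat H_{\hat\gamma}^{-1}(1/2).\tag{3.2}$$

If the step is undefined or leaves $\Gamma$, we keep $\hat\gamma=\tilde\gamma$. The estimator $\hat m(x)$ is $\hat m_{\mathcal I}$ for $l=n\hat F_X(x)-\lfloor k/2\rfloor$, truncated to $[0,n-k]$, where $\hat F_X$ is the empirical distribution function of the covariates.

When $\sigma$ is constant we absorb it into $\varepsilon$, and also estimate $F_\varepsilon$ and $\mathcal C$. Use the disjoint windows $\mathcal I_j=\{(j-1)k+1,\dots,jk\}$, $j\le\lfloor n/k\rfloor$, and put $j(i)=\min(\lceil i/k\rceil,\lfloor n/k\rfloor)$. Define

$$\hat G(e,v)=n^{-1}\sum_{i\le nv}I\big(Y_{[i]}-\hat m_{\mathcal I_{j(i)}}\le e\big),\qquad\hat F_\varepsilon(e)=\hat G(e,1),\qquad\hat{\mathcal C}(u,v)=\hat G(\hat F_\varepsilon^{-1}(u),v).$$

## 4 Asymptotic properties

The estimators use the covariate only through its ranks. We therefore replace $X$ by $F_X(X)$, so that $X$ is uniform and $x^*=1-x$. The conditions below refer to this scale. They concern a set $\mathcal K=1-\mathcal K\subset[0,1]$ that is a finite union of closed intervals. If $\mathcal K$ contains 0 and 1, the functions involved are required to extend continuously to these points.

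(A1) The structure is radial, and $S$ has no nonzero period.

(A2) On $\mathcal K$, the functions $m$ and $\sigma>0$ are twice continuously differentiable, and $\gamma_x$ lies in the interior of $\Gamma$.

(A3) On $\mathbb R\times\mathcal K$, the conditional density $f(y|x)$ is positive and continuous. The derivatives $f'=\partial_yf$, $\dot f=\partial_xf$ and $\ddot f=\partial_x^2f$ exist and are continuous, and for some $K,\nu>0$,

$$f+|\dot f|+|\ddot f|+(1+|y|)|f'|\le K(1+|y|)^{-1-\nu}.$$

Condition (A1) is only slightly stronger than asymmetry. Since $S(0)=0$, a nonzero period is impossible whenever $P(\varepsilon>e)\ne P(\varepsilon<-e)$ for all large $e$.

Lemma A.2 shows that the derivative of $\Psi_x$ at $\gamma_x$,

$$D_x=\frac12\int J'(H_x(y))\,(1,y)\,f(\gamma_x(y)|1-x)\,dA_x(y),$$

is injective. Put $\psi_x(y)=(4\lambda_x)^{-1}(1,m(x))D_x^+J'(H_x(y))$ and

$$\varphi_x(y)=-\frac{I(y\le m(x))}{2f(m(x)|x)}-\int_y^\infty\psi_x\,dA_x^*-c_x,$$

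$$\varphi_x^*(y)=-\frac{I(y\le m(1-x))}{2f(m(x)|x)}+\int_{\gamma_x^{-1}(y)}^\infty\psi_x\,dA_x-c_x^*.$$

The constants $c_x$ and $c_x^*$ give these functions mean zero under $F(\cdot|x)$ and $F(\cdot|1-x)$, respectively.

**Theorem 4.1** *Assume (A1)–(A3), and let $x\in(0,1)\setminus\{1/2\}$ be an interior point of $\mathcal K$. If $k/\log^3n\to\infty$ and $k^{5/2}/n^2\to b_0\in[0,\infty)$, then*

$$k^{1/2}(\hat m(x)-m(x))\xrightarrow{d}N\big(b_0\,\mu(x),\Sigma(x)\big),$$

*where*

$$\mu(x)=\frac1{24}\int\big\{\varphi_x(y)\ddot f(y|x)+\varphi_x^*(y)\ddot f(y|1-x)\big\}dy,$$

$$\Sigma(x)=\int\big\{\varphi_x(y)^2f(y|x)+\varphi_x^*(y)^2f(y|1-x)\big\}dy.$$

For the next result let $g(e,x)=f(m(x)+e|x)$, $\kappa(x)=\int\varphi_x(y)\dot f(y|x)dy-m'(x)$ and $\kappa^*(x)=\int\varphi_x^*(y)\dot f(y|1-x)dy$. Define the random variables

$$\begin{aligned}\chi_v={}&I(X\le v)\varphi_X(Y)+I(X\ge1-v)\varphi^*_{1-X}(Y)\\&-\int_0^v\Big[\kappa(s)\{I(X\le s)-s\}+\kappa^*(s)\{I(X\le1-s)-(1-s)\}\Big]ds,\\\zeta_{e,v}={}&\{I(\varepsilon\le e)-F_\varepsilon(e|v)\}I(X\le v)+g(e,v)\chi_v-\int_0^v\partial_sg(e,s)\chi_s\,ds.\end{aligned}$$

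**Theorem 4.2** *Let $Y=m(X)+\varepsilon$, and assume (A1)–(A3) with $\mathcal K=[0,1]$. Suppose that $k/(n^{2/3}\log n)\to\infty$ and $k/n^{3/4}\to0$. Then the processes $n^{1/2}(\hat F_\varepsilon-F_\varepsilon)$ and $n^{1/2}(\hat{\mathcal C}-\mathcal C)$ converge weakly, jointly and in the supremum norm, to*

$$W(e,1)\qquad\text{and}\qquad W(F_\varepsilon^{-1}(u),v)-\partial_u\mathcal C(u,v)\,W(F_\varepsilon^{-1}(u),1).$$

*Here $W$ is a centred Gaussian process with covariance $\operatorname{Cov}(\zeta_{e,v},\zeta_{e',v'})$, and the second limit is zero at $u=0,1$.*

**Remark 4.1.** With $k$ of order $n^{4/5}$, Theorem 4.1 gives the rate $n^{2/5}$. This is the optimal rate for a twice differentiable regression function and an exogenous covariate (Stone, 1980). The price of endogeneity appears in the constants. The map $D_x$ is singular for a symmetric error, so precision should be expected to be poor close to symmetry. We claim no uniformity there.

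**Remark 4.2.** The method is stable under small violations of (1.2). Suppose that $F(\cdot|x)$ and $F(\cdot|x^*)$ are within $t$, in the supremum norm, of those of a fixed structure satisfying (A1)–(A3). Step 2 in the proof of Lemma A.3 shows that the minimizer of $\|\Psi_x\|$ over $\Gamma$ and the pooled median then move by $O(t)$ as $t\to0$.

## 5 Examples

**Example 5.1 (Frank and Plackett copulas).** These are the families that Braekers and Van Keilegom (2009) had to transform. Both are radially symmetric, with densities that are smooth and positive on the closed unit square. Suppose that (A2) holds on $[0,1]$, and that $\varepsilon$ has a positive, twice continuously differentiable density with $|f_\varepsilon^{(j)}(e)|\le K(1+|e|)^{-1-j-\nu}$ for $j=0,1,2$. The chain rule then gives (A3) on $[0,1]$. A Gumbel error, centred at its median, satisfies these bounds and (A1). For constant $\sigma$, Theorem 4.2 yields an $n^{1/2}$-consistent, asymptotically normal estimator $12\iint\hat{\mathcal C}-3$ of Spearman's rho between $X$ and the unobserved error.

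**Example 5.2 (Gaussian copula).** With correlation $\varrho\in(-1,1)$ and $X$ uniform,

$$\operatorname{med}(Y|X=x)=m(x)+\sigma(x)F_\varepsilon^{-1}\big(\Phi(\varrho\,\Phi^{-1}(x))\big),$$

so median regression is inconsistent for $m$ unless $\varrho=0$. Suppose that $q=F_\varepsilon^{-1}\Phi$ has three bounded continuous derivatives, that $\inf q'>0$, and that $q'$ has different limits at $\pm\infty$. Then (A1) holds, and (A2) implies (A3) for every $\mathcal K\subset(0,1)$. Theorem 4.1 applies. Theorem 4.2 does not apply when $\varrho\ne0$, because (A3) fails at the endpoints.

**Example 5.3 (Clayton copula).** Let $\mathcal C(u,v)=(u^{-\theta}+v^{-\theta}-1)^{-1/\theta}$ with $\theta>0$, let $X$ be uniform, and let $F_\varepsilon(t)=\{1+\exp(-t)\}^{-1/\theta}$, up to location and scale. Then

$$F_\varepsilon(t|x)=\{1+\exp(-t+\theta\log x)\}^{-1-1/\theta},$$

so $\varepsilon-\theta\log X$ is independent of $X$. The same data therefore arise from the independence copula and a different $m$. Both errors are asymmetric when $\theta\ne1$. Hence exchangeability cannot replace radial symmetry in Theorem 2.1(i), and $\mathcal E_0\ne\mathcal E$ in Theorem 2.2.

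## Appendix: Proofs

**Lemma A.1** *If $\tau$ is an increasing affine map with $R\tau R=\tau^{-1}$, then $\tau(e)=e+t$, where $t$ is zero or a period of $S$.*

**Proof.** Suppose that the slope of $\tau$ is not 1. Replacing $\tau$ by $\tau^{-1}$ if necessary, we may assume that it is less than 1. Let $e_0$ be the fixed point. Then $\tau^j(e)\to e_0$ for all $e$, and hence $\tau^{-j}(e)=R\tau^jR(e)\to R(e_0)$. But $|\tau^{-j}(e)|\to\infty$ for $e\ne e_0$, a contradiction. So $\tau(e)=e+t$. The relation $R\tau=\tau^{-1}R$ becomes $R(e+t)=R(e)-t$, that is, $S(e+t)=S(e)$. ∎

**Proof of Theorem 2.1.** Let $\tilde{\mathcal S}$ be an equivalent radial structure, and put $\eta_x=L_x^{-1}\tilde L_x$. Thus $\eta_x(e)=a(x)+b(x)e$, with $a=(\tilde m-m)/\sigma$ and $b=\tilde\sigma/\sigma$. By continuity the two structures have the same $F(y|x)$ for every $x\in\mathcal X$, and so the same $T_x$. By (2.2),

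$$R\eta_x=\eta_{x^*}\tilde R\qquad(x\in\mathcal X).\tag{A.1}$$

(i) Put $\tau_x=\eta_x\eta_{x^*}^{-1}$. Inverting (A.1) at $x^*$ gives $\eta_{x^*}^{-1}R=\tilde R\eta_x^{-1}$. Therefore

$$R\tau_xR=\eta_{x^*}\tilde R\tilde R\eta_x^{-1}=\tau_x^{-1}.$$

By Lemma A.1, $\tau_x$ is the translation by an element $t(x)$ of the group of periods of $S$. Since $S$ is continuous, $S(0)=0$ and $S\not\equiv0$, this group is discrete. The function $t$ is continuous on a connected set, so it is constant. As $t(x^*)=-t(x)$, it is zero.

Hence $\eta_x=\eta_{x^*}$. Evaluating (A.1) at 0 gives $R(a(x))=a(x)$. So $a(x)=0$, and $\tilde m=m$.

Now (A.1) reads $\tilde R(e)=R(b(x)e)/b(x)$. If $b$ were not constant, there would be a $\lambda\in(0,1)$ with $R(\lambda e)=\lambda R(e)$ for all $e$. When $F_\varepsilon$ has a finite positive derivative at 0, we have $R'(0)=-1$. Then $R(e)=\lambda^{-j}R(\lambda^je)\to-e$, contrary to asymmetry. So $b$ is constant, and $b=1$ by the scale normalization. The two errors are now the same function of $(X,Y)$, and $\tilde{\mathcal S}=\mathcal S$.

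(ii) Here $R(e)=-e$, and (A.1) at 0 gives $a(x^*)=-a(x)$. Conversely, let $a$ be any continuous function with this property. Let $b$ be the interquartile range of $\varepsilon-a(X)$, and put $\tilde\varepsilon=(\varepsilon-a(X))/b$. From $(\varepsilon,X)\overset d=(-\varepsilon,X^*)$ we get $(\tilde\varepsilon,X)\overset d=(-\tilde\varepsilon,X^*)$. So $\tilde\varepsilon$ has median 0, and its copula with $X$ is radially symmetric. Its conditional distribution function $F_\varepsilon(a(x)+be|x)$ is continuous and strictly increasing in $e$. With $\tilde m=m+\sigma a$ and $\tilde\sigma=b\sigma$, we obtain an equivalent radial structure.

(iii) Put $Z=\Phi^{-1}(F_X(X))$. In a radial structure with a Gaussian copula, $\varepsilon=q(\beta Z+Z')$, where $Z'$ is standard normal and independent of $Z$, $\beta\in\mathbb R$, and $q$ is an increasing homeomorphism of $\mathbb R$. Equating the conditional quantiles of two such structures gives

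$$q(\beta z+w)=a(x)+b(x)\,\tilde q(\tilde\beta z+w)\qquad(w\in\mathbb R),$$

where $z=\Phi^{-1}(F_X(x))$ ranges over $\mathbb R$. If $\beta=\tilde\beta$, then $a$ and $b$ are constant, and the normalizations give $\tilde{\mathcal S}=\mathcal S$.

Suppose $\beta\ne\tilde\beta$. Taking $z=0$ shows that $\tilde q$ is an affine function of $q$. It follows that for every $t$ there are $a_t,b_t$ with $q(w+t)=a_t+b_tq(w)$ for all $w$. If $t\ne0$ and $b_t\ne1$, surjectivity of $q$ gives a $w$ with $q(w+t)=q(w)$, which is impossible. So $q(w+t)-q(w)$ does not depend on $w$. Hence $q$ is affine and $\varepsilon$ is normal.

Conversely, if $\varepsilon$ is normal, the choice $a=\Phi^{-1}F_X$ in (ii) gives a different structure with a Gaussian copula. ∎

**Proof of Theorem 2.2.** Copulas form a tight family on $(0,1)^2$, because their marginals are uniform. A locally uniform limit of copula densities therefore integrates to one, and by Scheffé's lemma it is a copula density. So $\{\log c:c\in\mathcal E\}$ is closed in the Fréchet space $C^\infty((0,1)^2)$, and $\mathcal E$ is completely metrizable.

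The rest is a dimension count of the kind used for multijet transversality (Golubitsky and Guillemin, 1973). Take $X$ uniform.

*Step 1: a necessary condition for non-identification.* Let two distinct smooth exchangeable structures be equivalent. With $a,b$ as in the previous proof and $q=\tilde F_\varepsilon^{-1}$, put

$$w(u,v)=F_\varepsilon\big(a(v)+b(v)q(u)\big).$$

Let $w_1>0$ be the derivative of $w$ in its first argument. Then $\tilde c(u,v)=c(w(u,v),v)w_1(u,v)$, and the symmetry of $\tilde c$ gives

$$c(w(u,v),v)\,w_1(u,v)=c(w(v,u),u)\,w_1(v,u).\tag{A.2}$$

If $w(u,v)\equiv u$, the normalizations force $a\equiv0$ and $b\equiv1$, which is excluded. As $w$ is continuous and strictly increasing in $u$, we can therefore choose $(u,v)$ such that $u$, $v$ and $w(u,v)$ are distinct. Put $P=(w(u,v),v)$ and $P'=(w(v,u),u)$. The point $P$, its reflection in the diagonal, and $P'$ are then three distinct points.

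Let $\mathsf jc(P)\in\mathbb R^{153}$ list the partial derivatives of $c$ at $P$ of orders $0,\dots,16$. Let $z$ list $u$, $v$, and the derivatives of orders $0,\dots,17$ of the following: $a$, $b$ and $q$ at $u$ and at $v$, and $F_\varepsilon$ at $a(v)+b(v)q(u)$ and at $a(u)+b(u)q(v)$. Thus $z$ has $2+8\cdot18=146$ entries.

The points $P,P'$ and the number $w_1(u,v)$ are polynomial functions of $z$. Let $\mathcal Z\subset\mathbb R^{146}$ be the open set on which $P,P'\in(0,1)^2$, $w_1(u,v)>0$, and $u,v,w(u,v)$ are distinct. Divide (A.2) by $w_1(u,v)$, compose with the local inverse of $(u,v)\mapsto(w(u,v),v)$, and differentiate. The chain rule gives

$$\Theta_c(z):=\mathsf jc(P(z))-M(z)\,\mathsf jc(P'(z))=0,$$

where $M$ is a smooth matrix function on $\mathcal Z$ that does not depend on the structures. It suffices to show that $\Theta_c$ has no zero in $\mathcal Z$ for all $c$ in a dense $G_\delta$ set.

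*Step 2: the condition fails generically.* Fix $z_0\in\mathcal Z$ and write $P(z_0)=(p_1,p_2)$. Choose a closed square $O_1\times O_2\subset(0,1)^2$ centred at this point, so small that the square and its reflection are disjoint and both miss $P'(z_0)$. For $l=1,2$ and $0\le i\le16$, choose a smooth function $\xi_{li}$ that is supported in $O_l$, has integral zero, and equals $s\mapsto s^i$ near $p_l$. For $c\in\mathcal E$ and $\theta\in\mathbb R^{153}$ put

$$c_\theta(s,t)=c(s,t)+\sum_{i+j\le16}\theta_{ij}\{\xi_{1i}(s)\xi_{2j}(t)+\xi_{1i}(t)\xi_{2j}(s)\}.$$

For small $\theta$ we have $c_\theta\in\mathcal E$, and $c_\theta\to c$ as $\theta\to0$. On a closed ball $\mathcal Z_0\subset\mathcal Z$ about $z_0$, not depending on $c$,

$$\Theta_{c_\theta}(z)=\Theta_c(z)+N(z)\theta.$$

Here $N(z)$ is the invertible matrix that maps the coefficients of a polynomial of degree at most 16 to its derivatives at $P(z)$.

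So $\Theta_{c_\theta}$ has a zero in $\mathcal Z_0$ only if $\theta$ lies in the image of the smooth map $z\mapsto-N(z)^{-1}\Theta_c(z)$. This image is a Lebesgue null set, because $146<153$. Hence the set of $c$ for which $\Theta_c$ has no zero in $\mathcal Z_0$ is dense. It is open because $\mathcal Z_0$ is compact. Countably many such balls cover $\mathcal Z$, and Baire's theorem completes the proof. ∎

In the remaining proofs $X$ is uniform. Relations (2.2) and (3.1) hold on all of $\mathcal K$, by continuity.

**Lemma A.2** *Under (A1)–(A3), $D_x$ is injective for $x\in\mathcal K$. Moreover, there is a $c_0>0$ such that $\|\Psi_x(\gamma)\|\ge c_0|\gamma-\gamma_x|$ on $\mathcal K\times\Gamma$, and $\Psi_x(\gamma_x)=0$.*

**Proof.** We first show that $\gamma_x$ is the only zero of $\Psi_x$. Write $A=F(\cdot|x)$, $B=F(\cdot|1-x)$, $H=(A+B\gamma)/2$ and $\rho=H^{-1}(1-H)$. The distribution function $N=AH^{-1}$ on $[0,1]$ has a density bounded by 2. The coordinates of $\Psi_x(\gamma)$ are $2^{-j}\int_0^1\cos(2\pi jt)N'(t)\,dt$. They all vanish if and only if $N'(t)+N'(1-t)=2$ almost everywhere, that is, $N(1-t)=1-2t+N(t)$. With $t=H(y)$, this is the relation $A\rho=1-B\gamma$.

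By (3.1) this relation holds at $\gamma_x$. Conversely, if it holds, then $A^{-1}(1-B\gamma)=\rho$ is an involution. By (2.2),

$$A^{-1}(1-B\gamma)=T_{1-x}\gamma=L_x(R\tau)L_x^{-1},\qquad\tau=L_{1-x}^{-1}\gamma L_x.$$

So $R\tau R=\tau^{-1}$. By Lemma A.1 and (A1), $\tau$ is the identity, and $\gamma=\gamma_x$.

Next suppose that $D_x\theta=0$, where $\theta=(\theta_1,\theta_2)^\top$. Put $\omega=A_x'(A_x^*)'/H_x'>0$. Then

$$\int\sin(2\pi jH_x(y))\,(\theta_1+\theta_2y)\,\omega(y)\,dH_x(y)=0\qquad(j\ge1).$$

The function $(\theta_1+\theta_2y)\omega(y)$ is continuous, and it is bounded since $\omega\le2A_x'$. As a function of $t=H_x(y)$, it is therefore symmetric about $1/2$:

$$(\theta_1+\theta_2\rho_x(y))\,\omega(\rho_x(y))=(\theta_1+\theta_2y)\,\omega(y).$$

As $y\to\infty$ we have $\rho_x(y)\to-\infty$, so comparing signs gives $\theta_2=0$. If $\theta_1\ne0$, then $\omega(\rho_x(y))=\omega(y)$. On the other hand, differentiating the three identities in (3.1) gives $\omega(\rho_x(y))|\rho_x'(y)|=\omega(y)$. Thus $\rho_x'\equiv-1$ and $S\equiv0$, contrary to (A1). So $D_x$ is injective.

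By (A3) and dominated convergence, $\Psi_x(\gamma)$ and its derivative in $\gamma$ are continuous on $\mathcal K\times\Gamma$. Suppose that $\|\Psi_{x_j}(\gamma^{(j)})\|/|\gamma^{(j)}-\gamma_{x_j}|\to0$ along some sequence. A subsequence converges to a zero of $\Psi$, that is, to a point $(x,\gamma_x)$. A first order expansion then produces a unit vector in the kernel of $D_x$, which is impossible. ∎

For a window $\mathcal I=\{l+1,\dots,l+k\}$ let $x_{\mathcal I}=(l+k/2)/n$.

**Lemma A.3** *Assume (A1)–(A3), $r\to0$ and $k=O(n^{4/5})$. Let $\mathcal K_0$ be a compact subset of the interior of $\mathcal K$ relative to $[0,1]$. With probability tending to one, uniformly over the windows with $x=x_{\mathcal I}\in\mathcal K_0$, we have $\hat m_{\mathcal I}-m(x)=O(r)$ and*

$$\hat m_{\mathcal I}-m(x)=k^{-1}\sum_{i\in\mathcal I}\{\varphi_x(Y_{[i]})+\varphi_x^*(Y_{[n+1-i]})\}+O(r^{3/2}).$$

**Proof.** *Step 1: the empirical errors.* Given the covariates, the $Y_{[i]}$ are independent with distribution functions $F(\cdot|X_{(i)})$. For a run $\mathcal J$ of consecutive indices, let $\Lambda$ be the sum of their conditional distributions. With conditional probability at least $1-n^{-1}$, for all runs $\mathcal J$ and all intervals $E$,

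$$\big|\#\{i\in\mathcal J:Y_{[i]}\in E\}-\Lambda(E)\big|\le K_1\big\{(\Lambda(E)\log n)^{1/2}+\log n\big\},\tag{A.3}$$

where $K_1$ is an absolute constant. To see this, apply Bernstein's inequality, for each of the at most $n^2$ runs, to the $O(n^2)$ intervals whose endpoints $y$ make $\Lambda((-\infty,y])$ an integer. Then use monotonicity in $E$.

Let $A=F(\cdot|x)$ and $B=F(\cdot|1-x)$. Write $\alpha=\hat A-A=\alpha_1+\alpha_2$, where $\alpha_2$ is the conditional mean of $\alpha$. Decompose $\beta=\hat B-B=\beta_1+\beta_2$ in the same way. We use the same symbols for the associated signed measures.

We have $\Delta_n:=\max_i|X_{(i)}-(i-\frac12)/n|=O_P(n^{-1/2})$, and $x$ is the average of $(i-\frac12)/n$ over $\mathcal I$. By Taylor's formula and (A3), the densities of $\alpha_2$ and $\beta_2$ are $O(\Delta_n+h^2)(1+|y|)^{-1-\nu}$. Also $\Delta_n+h^2=o_P(r)$. Together with (A.3), this shows that on an event of probability tending to one:

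(a) $\|\alpha\|_\infty+\|\beta\|_\infty=O(r)$;

(b) the densities of $\alpha_2$ and $\beta_2$ are at most $r(1+|y|)^{-1-\nu}$ in absolute value;

(c) $\alpha_1(E)=O(r^{3/2})$ for intervals with $A(E)=O(r)$, and likewise for $\beta_1$ and $B$.

The rest of the proof is deterministic, and all bounds are uniform in the window.

*Step 2: the preliminary estimator.* Let $H_\gamma=(A+B\gamma)/2$. Integration by parts gives

$$\hat\Psi(\gamma)-\Psi_x(\gamma)=\int\{J(\hat H_\gamma)-J(H_\gamma)\}\,d\hat A-\int\alpha\,J'(H_\gamma)\,dH_\gamma.$$

This is $O(t)$ uniformly in $\gamma$, where $t=\|\alpha\|_\infty+\|\beta\|_\infty$. Since $\|\hat\Psi(\tilde\gamma)\|\le\|\hat\Psi(\gamma_x)\|$, Lemma A.2 gives $\tilde\gamma-\gamma_x=O(t)$. For any $\gamma=\gamma_x+O(t)$, (A3) gives $\|\hat H_\gamma-H_x\|_\infty=O(t)$. As $H_x'$ is bounded away from zero near $m(x)$, the median of $\hat H_\gamma$ is then $m(x)+O(t)$. By (a), $t=O(r)$.

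*Step 3: linearization.* Let $\gamma=\gamma_x+O(r)$, and put

$$\Xi_\gamma(y)=\alpha(y)+\beta(\gamma_x(y))+f(\gamma_x(y)|1-x)\,(1,y)(\gamma-\gamma_x).$$

The interval between $\gamma(y)$ and $\gamma_x(y)$ has length $O(r)(1+|y|)$. By (A3) its $B$-mass is $O(r)$, so by (b) and (c) its $\beta$-mass is $O(r^{3/2})$. A Taylor expansion of $B$ now gives, uniformly in $y$,

$$\hat H_\gamma=H_x+\Xi_\gamma/2+O(r^{3/2}).\tag{A.4}$$

Since $J''$ is bounded and $\Psi_x(\gamma_x)=0$, it follows that

$$\hat\Psi(\gamma)=\int J(H_x)\,d\alpha+\frac12\int\phi\,dA+\frac12\int\phi\,d\alpha+O(r^{3/2}),\qquad\phi=J'(H_x)\,\Xi_\gamma.$$

To bound the third integral, split the line into $\lceil1/r\rceil$ intervals $E_j$ of equal $H_x$-mass. Then $A(E_j)$, $\hat A(E_j)$ and $B(\gamma_x(E_j))$ are $O(r)$. By (b) and (c), $\sum_j|\alpha(E_j)|=O(r^{1/2})$.

The oscillations of $\phi$ over the $E_j$ also sum to $O(r^{1/2})$. Indeed, $\alpha_1$ and $\beta_1\gamma_x$ oscillate by $O(r^{3/2})$ on each interval, the other terms of $\Xi_\gamma$ have total variation $O(r)$, and $J'(H_x)$ has bounded variation. Finally $\sup\|\phi\|=O(r)$. Replacing $\phi$ by one of its values on each $E_j$, we obtain

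$$\Big\|\int\phi\,d\alpha\Big\|\le\sup\|\phi\|\sum_j|\alpha(E_j)|+\max_j\{A(E_j)+\hat A(E_j)\}\sum_j\operatorname{osc}_{E_j}\phi=O(r^{3/2}).$$

Integrating the first term by parts, we arrive at

$$\hat\Psi(\gamma)=Z+D_x(\gamma-\gamma_x)+O(r^{3/2}),\qquad Z=\frac12\int J'(H_x)\{(\beta\gamma_x)\,dA_x-\alpha\,dA_x^*\}=O(r).$$

Apply this at $\tilde\gamma$ and at $\tilde\gamma+r\mathbf e_i$. It gives $\hat D=D_x+O(r^{1/2})$. By Lemma A.2 and compactness, $\hat D^+=D_x^++O(r^{1/2})$, and so

$$\hat\gamma-\gamma_x=-D_x^+Z+O(r^{3/2}).\tag{A.5}$$

By (A2), the Gauss–Newton step stays in $\Gamma$ for large $n$.

*Step 4: the median.* Write $m=m(x)$. By (A.5) and Step 2, $\hat m_{\mathcal I}-m=O(r)$. By (b) and (c), $\Xi_{\hat\gamma}(\hat m_{\mathcal I})=\Xi_{\hat\gamma}(m)+O(r^{3/2})$. Almost surely the jumps of $\hat H_{\hat\gamma}$ are at most $1/k=O(r^2)$. Evaluating (A.4) at $\hat m_{\mathcal I}$ therefore gives

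$$H_x'(m)(\hat m_{\mathcal I}-m)=-\Xi_{\hat\gamma}(m)/2+O(r^{3/2}).$$

Differentiating (3.1) at $m$ shows that $\rho_x'(m)=-1$ and $H_x'(m)=f(m|x)=\lambda_xf(\gamma_x(m)|1-x)$. Also $\gamma_x(m)=m(1-x)$. Substituting (A.5), we find

$$\hat m_{\mathcal I}-m=-\frac{\alpha(m)+\beta(m(1-x))}{2f(m|x)}+\int\psi_x\{(\beta\gamma_x)\,dA_x-\alpha\,dA_x^*\}+O(r^{3/2}).$$

By Fubini's theorem the leading terms equal $\int\varphi_x\,d\hat A+\int\varphi_x^*\,d\hat B$. ∎

The functions $\varphi_x(y)$ and $\varphi_x^*(y)$ are uniformly bounded. They are continuous in $(x,y)$ off the curves $y=m(x)$ and $y=m(1-x)$, respectively. By (A3) and dominated convergence, the conditional moments used below are therefore continuous in their arguments.

**Proof of Theorem 4.1.** The window that defines $\hat m(x)$ depends only on the covariates, and $x_{\mathcal I}=x+O_P(n^{-1/2})$. Hence $m(x_{\mathcal I})-m(x)=o_P(k^{-1/2})$. The remainder in Lemma A.3 is $o(k^{-1/2})$, because $k/\log^3n\to\infty$.

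Since $x\ne1/2$, the window and its mirror image are disjoint with probability tending to one. Given the covariates, the sum in Lemma A.3 then has $2k$ independent bounded terms. Its conditional variance, divided by $k$, tends to $\Sigma(x)$ in probability. This limit is positive because $\varphi_x$ has a jump.

The averages of $X_{(i)}-x_{\mathcal I}$ and $(X_{(i)}-x_{\mathcal I})^2$ over $\mathcal I$ are $O_P(n^{-1/2})$ and $h^2/12+O_P(n^{-1/2})$, and the same holds in the mirror window. A second order expansion of $f(y|\cdot)$ shows that the conditional mean of the sum, divided by $k$, is $h^2\{\mu(x)+o_P(1)\}+O_P(n^{-1/2})$. As $k^{1/2}h^2\to b_0$, the result follows from the Lindeberg theorem, applied conditionally. ∎

**Proof of Theorem 4.2.** The conditions on $k$ make $r^{3/2}$, $h^2$ and $hr$ all $o(n^{-1/2})$, and $\Delta_n=o_P(h)$. We write $\approx$ for equality up to $o_P(n^{-1/2})$, uniformly in $(e,v)$. Let $x_j=x_{\mathcal I_j}$ and $d_i=\hat m_{\mathcal I_{j(i)}}-m(X_{(i)})$. By Lemma A.3, $\max_i|d_i|=O_P(r+h)$. Put

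$$Q_n(v)=n^{-1}\sum_{i\le nv}d_i,\qquad G_n(e,v)=n^{-1}\sum_{i\le nv}I(Y_{[i]}\le m(X_{(i)})+e),\qquad G(e,v)=P(\varepsilon\le e,X\le v).$$

*Step 1: from residuals to errors.* We move the threshold in $\hat G$ in two stages.

First replace $\hat m_{\mathcal I_j}+e$ by $m(x_j)+e$. The interval between them has length $O(r)$. By (A.3), on each run $\{i\le nv:j(i)=j\}$ the resulting change in the count differs from the corresponding change in $\Lambda$ by $O(kr^{3/2})$. After summing over $j$ and dividing by $n$, this error is $O(r^{3/2})$.

Next replace $m(x_{j(i)})+e$ by $m(X_{(i)})+e$. These thresholds are functions of the covariates and differ by $O(h)$. The differences of the indicators are thus conditionally independent, with variances $O(h)$. Apply Bernstein's inequality to each partial sum, on a grid of $O(n)$ values of $e$ between which both expected counts increase by at most one, and use monotonicity. The centred sums, divided by $n$, are uniformly $O_P((h\log n/n)^{1/2})=o_P(n^{-1/2})$.

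Since $f'$ and $\partial_xg$ are bounded, we obtain

$$\begin{aligned}\hat G(e,v)-G_n(e,v)&\approx n^{-1}\sum_{i\le nv}\{F_\varepsilon(e+d_i|X_{(i)})-F_\varepsilon(e|X_{(i)})\}\\&\approx n^{-1}\sum_{i\le nv}g(e,i/n)\,d_i\\&=g(e,v)Q_n(v)-\int_0^v\partial_sg(e,s)Q_n(s)\,ds.\end{aligned}\tag{A.6}$$

*Step 2: the process $Q_n$.* If $nv$ is a multiple of $k$, Lemma A.3 gives

$$Q_n(v)\approx n^{-1}\sum_{i\le nv}\big\{\varphi_{x_{j(i)}}(Y_{[i]})+\varphi^*_{x_{j(i)}}(Y_{[n+1-i]})+m(x_{j(i)})-m(X_{(i)})\big\}.\tag{A.7}$$

For $i\in\mathcal I_j$, the conditional mean of the $i$-th term is

$$\kappa(x_j)(X_{(i)}-x_j)+\kappa^*(x_j)(X_{(n+1-i)}-1+x_j)+O(h^2).$$

When we sum over $\mathcal I_j$, we may replace $x_j$ in the two differences by $(i-\frac12)/n$. With $U_n(s)=\hat F_X(s)-s$, we have $X_{(i)}-(i-\frac12)/n=-U_n(X_{(i)})+1/(2n)$. The functions $\kappa,\kappa^*$ are continuous and $n^{1/2}U_n$ is asymptotically equicontinuous. So the conditional mean of the right side of (A.7) is

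$$\approx-\int_0^v\{\kappa(s)U_n(s)+\kappa^*(s)U_n(1-s)\}\,ds.$$

Now consider the centred part. The variable $\varphi_{X_{(i)}}(Y_{[i]})$ has conditional mean zero, and the conditional second moment of $\varphi_{x_{j(i)}}(Y_{[i]})-\varphi_{X_{(i)}}(Y_{[i]})$ tends to zero uniformly in $i$. The same holds for the starred terms. By Kolmogorov's maximal inequality, applied to the two sums separately, the centred part is

$$\approx n^{-1}\sum_{i\le nv}\big\{\varphi_{X_{(i)}}(Y_{[i]})+\varphi^*_{1-X_{(n+1-i)}}(Y_{[n+1-i]})\big\}.$$

The functions $I(X\le v)\varphi_X(Y)$ and $I(X\ge1-v)\varphi^*_{1-X}(Y)$, $v\in[0,1]$, form bounded VC-subgraph classes, and hence Donsker classes (Van der Vaart and Wellner, 1996, Sections 2.5 and 2.6). They have mean zero and are $L_2$-continuous in $v$. Asymptotic equicontinuity allows us to replace the order statistics that end the two sums by $v$ and $1-v$. With $\mathbb P_n$ the empirical measure, we conclude that

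$$Q_n(v)\approx\mathbb P_n\chi_v.\tag{A.8}$$

This extends to all $v\in[0,1]$. Indeed, over a distance $h$ the left side changes by $O_P(hr+h^2)$, and the right side by $o_P(n^{-1/2})$.

*Step 3: conclusion.* We have $G_n(e,v)=\mathbb P_nI(\varepsilon\le e,X\le X_{(\lfloor nv\rfloor)})$, where $X_{(0)}=0$. Also $X_{(\lfloor nv\rfloor)}-v\approx-U_n(v)$, and $\partial_vG(e,v)=F_\varepsilon(e|v)$ is uniformly continuous. Equicontinuity of the bivariate empirical process gives

$$G_n(e,v)-G(e,v)\approx(\mathbb P_n-P)\big[\{I(\varepsilon\le e)-F_\varepsilon(e|v)\}I(X\le v)\big].$$

With (A.6) and (A.8), this shows that $\hat G-G\approx(\mathbb P_n-P)\zeta_{e,v}$. The right side is a continuous linear image of empirical processes indexed by Donsker classes, so $n^{1/2}(\hat G-G)$ converges weakly to $W$. By (A3), $g$ and $\partial_xg$ are continuous and tend to zero uniformly as $|e|\to\infty$. Hence $W$ has continuous paths on $[-\infty,\infty]\times[0,1]$, and it vanishes at $e=\pm\infty$ and at $v=0$. Taking $v=1$ gives the limit for $\hat F_\varepsilon$.

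For the copula we use Theorem 2.4 of Bücher and Volgushev (2013). It concerns the map $\Upsilon\mapsto\Upsilon(\Upsilon_1^{-1},\Upsilon_2^{-1})$ on distribution functions on $[0,1]^2$ whose marginals $\Upsilon_1,\Upsilon_2$ have no mass at 0. Suppose that $\partial_u\mathcal C$ is continuous on $(0,1)\times[0,1]$ and $\partial_v\mathcal C$ on $[0,1]\times(0,1)$. Then this map is Hadamard differentiable at $\mathcal C$, tangentially to the continuous functions $\xi$ that vanish at $(1,1)$ and whenever an argument is 0. The derivative is

$$\xi(u,v)-\partial_u\mathcal C(u,v)\,\xi(u,1)-\partial_v\mathcal C(u,v)\,\xi(1,v).$$

In our case, with $e=F_\varepsilon^{-1}(u)$,

$$\partial_u\mathcal C(u,v)=\frac{\int_0^vg(e,s)\,ds}{\int_0^1g(e,s)\,ds},\qquad\partial_v\mathcal C(u,v)=F_\varepsilon(e|v),$$

so the continuity condition holds. The map sends $\hat G(F_\varepsilon^{-1}(\cdot),\cdot)$ to a function within $1/n$ of $\hat{\mathcal C}$. The functional delta method, together with $W(\infty,v)=0$, gives the stated joint limit. ∎
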